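\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[Stable phasing with an uncertain mask]{Stable Fourier Phasing with a Random Mask of Unknown Amplitudes and Uncertain Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random mask removes the ambiguities of Fourier phasing even when its phases are only roughly known. Fannjiang and Liao proved this for noiseless data and known mask amplitudes, using an exactly known second mask for complex objects. They left the case of uncertain amplitudes open.

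We treat that case in two dimensions by translating the mask. The mask pixels are i.i.d., with unknown amplitudes bounded above and below, and with uniform phases known up to independent errors that may cover almost the whole circle. For any complex object whose modulus is bounded above and below on the field of view, two oversampled patterns taken one pixel apart determine both object and mask with root mean square error $C(\ep+1/M)^c$. Here $\ep$ is the relative size of an arbitrary noise, the patterns are $M\times M$, and $C,c>0$ do not depend on $M$. For fixed $\ep>0$ the reconstruction takes polynomial time. One pattern does not suffice, and with two no bound linear in the noise is possible. For bounded-contrast objects with an unknown support of positive density, we obtain a logarithmic noise term and an error floor $\sqrt\chi$, where $\chi$ is the number of connected clusters per support pixel. This floor is optimal, up to a constant factor and an $O(1/M)$ term, when the phase errors have finite Fisher information.
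\end{abstract}

\maketitle

\section{Introduction}

A detector in lensless imaging records the modulus of a Fourier transform, and the lost phase has to be computed. With a support constraint alone this computation is in general ill-conditioned \cite{BEGM}. A random mask next to the object is an effective remedy. It gives uniqueness from one or two patterns \cite{F12}. Polylogarithmically many masks give recovery by convex programming \cite{CLS,GKK}, and logarithmically many are now known to suffice, with stability \cite{HL,CJWX}. All these theorems take the masks as exactly known, although a random mask is much easier to make than to calibrate.

Fannjiang and Liao \cite{FL} showed that uniqueness survives a large uncertainty in the mask phases. Their theorems leave three things open. The mask amplitudes must be known, and they single out uncertain amplitudes as a problem that needs a different method. A complex object requires a second, exactly known mask. Finally, robustness to noise and the success of the algorithms are observed numerically but not proved.

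Recovering the mask along with the object is routine in ptychography \cite{Thi}. The theory of this blind problem provides noiseless uniqueness up to inherent ambiguities, for generic pairs \cite{BEE} or under a constraint on the mask phases \cite{FC}, and convergence of algorithms to critical points \cite{HLST}. The papers \cite{FL,FC} are the closest to ours. We know of no published global error bound for the blind problem that holds, with a bounded number of patterns, at a noise level independent of the image size.

We prove such a bound with the least possible number of patterns. A single mask with independent pixels is exposed in two or more positions. No individual mask amplitude is known, and the phase estimate need only be positively correlated with the truth. The object is deterministic and has arbitrary phases. We require that it have bounded contrast on a support filling a fixed fraction of the field of view. The known-mask theorems above do not need this restriction.

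The reconstruction has three stages. First, each pattern is factored in small windows of the detector. This is a local and quantitative form of the zero-sheet idea of Lane, Fright and Bates \cite{LFB}. Second, the phase and twin-image choices left in the windows are made consistent by comparing different patterns through the mask estimate. Passing from local solutions to a global one is familiar from \cite{IPSV,CDDL}, and our use of Grothendieck's inequality follows Gu\'edon and Vershynin \cite{GV}. Third, object and mask are separated by alternating updates, related to those of \cite{FL,Thi} and made linear by the reciprocal-gain substitution used in \cite{LS}.

Section 2 describes the model and Section 3 states the theorems. Sections 4, 5 and 6 present the three stages, and Section 7 concludes. The longer proofs are in Appendices A--E.

\section{Phasing with a translated random mask}

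Let $\Omega\subset[-\frac14,\frac14]^2$ be a closed convex set, symmetric about $0$, with nonempty interior. For odd $M$, the field of view is $\cN=\ZZ^2\cap M\Omega$ and the detector is $\cL=\{0,\dots,M-1\}^2$. When $\Omega$ is the full square, the oversampling ratio is about $4$, as in \cite{FL}. Norms $\|\cdot\|$ and inner products of arrays are \emph{averages} over $\cN$ or $\cL$. Thus
\[
\Phi g(x)=|\cN|^{-1/2}\sum_{n\in\cN}g(n)e^{-2\pi i x\cdot n/M},\qquad x\in\cL,
\]
is an isometry. Arrays on $\cN$ are extended by zero.

Fix $K\ge2$. The object $f$, the mask $\mu$ and the mask estimate $\mu_0$ satisfy the following conditions.
\begin{itemize}
\item[(O)] $f:\cN\to\CC$ is deterministic, $\|f\|=1$, and $K^{-1}\le|f|\le K$ on its support $\Sigma$.
\item[(M)] The pairs $(\mu(n),\mu_0(n))$, $n\in\ZZ^2$, are i.i.d., with $K^{-1}\le|\mu|\le K$, $|\mu_0|\le K$ and
\[
\E\mu=\E\mu^2=\E\mu_0=\E\mu\mu_0=0,\qquad \E|\mu|^2=1,\qquad h:=\E\mu\overline{\mu_0}\ge K^{-1}.
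\]
\end{itemize}
Condition (O) implies $|\Sigma|\ge K^{-2}|\cN|$. We call the support \emph{tight} if $\Sigma=\cN$. The main example of (M) is
\begin{equation}\label{model}
\mu=|\mu|e^{i\phi},\qquad \mu_0=e^{i(\phi+\psi)},\qquad |\mu|,\phi,\psi\text{ independent},\quad \phi\text{ uniform}.
\end{equation}
Here $\mu_0$ says nothing about the amplitudes. If $\psi$ is uniform on $[-\delta\pi,\delta\pi]$, as in the experiments of \cite{FL}, then $h=\E|\mu|\sin(\delta\pi)/(\delta\pi)$. Every uncertainty $\delta<1$ is therefore allowed, with $K$ depending on $\delta$.

The mask is placed at $L$ distinct known positions $t_1,\dots,t_L\in\ZZ^2$. The masked objects $g_j$ and the data $Y_j$ satisfy
\begin{equation}\label{data}
g_j(n)=\mu(n+t_j)f(n),\qquad G_j=\Phi g_j,\qquad \big\|\,Y_j-|G_j|\,\big\|\le\ep\le1 .
\end{equation}
The noise is otherwise arbitrary and may depend on $f$, $\mu$ and $\mu_0$.

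The object error is $e(\hat f)=\min_\alpha\|\hat f-e^{i\alpha}f\|$. The mask error $e(\hat\mu)$ is the root mean square of $\hat\mu-\mu$ over $\bigcup_j(\Sigma+t_j)$, the part of the mask that affects the data.

Call two pixels of $\Sigma$ \emph{adjacent} if they differ by some $t_i-t_j$, so that one mask pixel covers both in turn. The connected components are called \emph{clusters}, and we put
\[
\chi=\frac{\text{number of clusters}}{|\Sigma|},\qquad \ep_*=\ep+\frac1M .
\]
Throughout, $C$ and $c$ are positive constants that depend only on $\Omega,K,L$.

\section{Stability}

\begin{theorem}\label{upper}
Let $L\ge2$. There is an estimator $(\hat f,\hat\mu)$, computed from the $Y_j$, the $t_j$, $\mu_0$ and $\Omega,K,\ep$, such that under {\rm(O)}, {\rm(M)} and \eqref{data}
\[
\big(\E[e(\hat f)^2+e(\hat\mu)^2]\big)^{1/2}\le C\sqrt\chi+C\big(\log(2+1/\ep_*)\big)^{-c}.
\]
If the support is known to be tight, the same method with larger windows gives
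\[
\big(\E[e(\hat f)^2+e(\hat\mu)^2]\big)^{1/2}\le C\sqrt\chi+C\ep_*^{\,c}.
\]
For fixed $\ep>0$, the estimator takes $O(M^{C})$ arithmetic operations, with an implied constant that depends on $\ep$.
\end{theorem}

For a tight support and a shift by one pixel, the clusters are the rows of $\cN$, so $\chi\le C/M$.

\begin{corollary}\label{two}
Assume {\rm(O)}, {\rm(M)} and \eqref{data}, with tight support, $L=2$ and $t_2-t_1=(1,0)$. Then object and mask are recovered with root mean square error at most $C(\ep+1/M)^c$.
\end{corollary}

The second theorem shows that the cluster term is necessary and that the noise term cannot be linear.

\begin{theorem}\label{lower}
Let $L\ge1$, let $f$ satisfy {\rm(O)}, and let the mask satisfy {\rm(M)} and \eqref{model}. Suppose that $\psi$ has a density $p$ on the circle such that, for some $\kappa\in[1,2]$,
\begin{equation}\label{hell}
\int\big(\sqrt{p(s+a)}-\sqrt{p(s)}\big)^2ds\le K|a|^\kappa\qquad\text{for all }a .
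\end{equation}
Then for every estimator there is an object with the same modulus as $f$ for which, with noiseless data,
\[
\big(\E\, e(\hat f)^2\big)^{1/2}\ge c\chi^{1/\kappa}-C/M .
\]
If $L=2$, there are also such an object and data satisfying \eqref{data} for which
\[
\big(\E\, e(\hat f)^2\big)^{1/2}\ge c\,\ep^{1/(1+\kappa)}-C/M .
\]
\end{theorem}

\begin{remark}\rm
Condition \eqref{hell} holds with $\kappa=2$ when $p$ has finite Fisher information, and the floor $\sqrt\chi$ is then sharp. It holds with $\kappa=1$ for uniform errors. In either case, for a given sequence of supports, the worst-case error can be made to vanish as $M\to\infty$ and then $\ep\to0$ if and only if $\chi\to0$. One pattern never suffices, since $L=1$ gives $\chi=1$.
\end{remark}

\begin{remark}\rm
The range $\delta<1$ cannot be enlarged. At $\delta=1$ the estimate $\mu_0$ is independent of $\mu$, and any linear phase ramp can be moved from mask to object undetected \cite{FC}. Thus the threshold of \cite{FL}, an uncertainty-to-diversity ratio of one, is also the threshold here for masks with the full range of phases.
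\end{remark}

\begin{remark}\rm
Theorem \ref{lower} shows that the exponent in Corollary \ref{two} cannot in general exceed $1/3$. The exponent we obtain is much smaller, and we do not determine the best one.
\end{remark}

\section{Local factorization}

Write $z=x+iy\in\CC^2$, $H^*(z)=\overline{H(\bar z)}$ and $w(y)=2\pi\max_{\xi\in\Omega}y\cdot\xi$. For a large integer $R$ let
\[
\cK=\{H\text{ entire}:|H(z)|\le(R+|z|)e^{w(y)}\text{ for all }z\},\qquad
\cW=(\tfrac12\ZZ)^2\cap[-R^2,R^2]^2,
\]
and $D=[-R^{1/3},R^{1/3}]^2$. To treat both parts of Theorem \ref{upper} together, put
\[
\Lambda=R\quad\text{for tight support},\qquad \Lambda=e^R\quad\text{in general}.
\]
In any window, $G_j$ is close in law to the Gaussian field
\[
\Gamma(z)=|\cN|^{-1/2}\sum_nf(n)X_ne^{-2\pi iz\cdot n/M},
\]
where the $X_n$ are independent standard complex Gaussians. The intensity of this field in a window determines the field, up to conjugation and a nearly affine phase.

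\begin{proposition}\label{rigid}
There is a constant $A\ge10$ such that, for $R\ge C$ and $M\ge R^2$, the following holds with probability at least $1-C/R$. The field $\Gamma$ belongs to $\cK$. Moreover, for every $H\in\cK$ with
\begin{equation}\label{fit}
\big||H|^2-|\Gamma|^2\big|\le\Lambda^{-A}\quad\text{on }\cW,
\end{equation}
either $H$ or $H^*$ is within $R^{-3}$ of $e^{i\theta}\Gamma$ in $C^1(D)$, for some real function $\theta$ with $|\nabla\theta|\le C$ and $|\nabla^2\theta|\le C/R$.
\end{proposition}

The proof is in Appendix A. From now on, $R$ is the largest integer with
\begin{equation}\label{choice}
\Lambda^{20A}\le1/\ep_* .
\end{equation}
We may assume that $R$ is large, since otherwise Theorem \ref{upper} holds for the zero estimator.

Fix a finite subset of $\cK$ that is $\Lambda^{-2A}$-dense for the maximum norm on $\cW$. Given $R$, this table does not depend on $M$. Clip $Y_j$ to $[0,\ep_*^{-1/4}]$, square it, and let $I_j$ be the trigonometric interpolant of the result, of degree at most $(M-1)/2$ in each variable.

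Cut $\cL$ into blocks $B=b+\{0,\dots,\ell-1\}^2$ with $\ell=\lfloor R^{1/8}\rfloor$, leaving out a fraction $O(\ell/M)$. For each $j$ and $B$, choose from the table a function $H$ that minimizes
\[
\max_{x\in\cW}\big||H(x)|^2-I_j(b+x)\big| .
\]

The affine phase in Proposition \ref{rigid} corresponds to a shift of the object, which we fix through its centroid $\xi_f=|\cN|^{-1}\sum_n|f(n)|^2n/M$. Define
\[
\xi(H)=-\frac{\operatorname{Im}\int_D\overline H\nabla H}{2\pi\int_D|H|^2},\qquad
H^\xi(x)=e^{-2\pi i(\xi-\xi(H))\cdot x}H(x),
\]
with the convention $0/0=0$. Since $\xi_f$ is unknown, we let $\xi$ run over a grid of spacing $R^{-1/4}$ in $[-\frac14,\frac14]^2$.

The two \emph{candidates} $Z^\xi_{j,B,1}$ and $Z^\xi_{j,B,2}$ equal $H^\xi(\cdot-b)$ and $(H^*)^\xi(\cdot-b)$ on $B$ and vanish elsewhere. Both are replaced by zero if their root mean square on $B$ exceeds $2$. With $e_B^\xi(x)=1_B(x)e^{-2\pi i\xi\cdot(x-b)}$, their ideal values are
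\[
\tilde Z^\xi_{j,B,1}=e_B^{\xi-\xi_f}G_j,\qquad \tilde Z^\xi_{j,B,2}=e_B^{\xi+\xi_f}\overline{G_j}.
\]

\begin{lemma}\label{blocks}
For each $j$ and $B$, the two candidates can be reordered and multiplied by unimodular constants so that
\[
\E\sum_{j,B,\sigma}\max_\xi\big\|Z^\xi_{j,B,\sigma}-\tilde Z^\xi_{j,B,\sigma}\big\|^2\le CR^{-1/12}.
\]
\end{lemma}

The proof is in Appendix B. The orderings and constants are not known to the estimator. The next stage finds them.

\section{Synchronization of the patterns}

For an array $X$ on $\cL$ let $\Psi_jX=\overline{\mu_0(\cdot+t_j)}\,\Phi^*X$. The arrays $\Psi_jG_j$ all have mean $hf$, so they are correlated with each other whatever the object is. We look for the combination of candidates that shows this correlation. For coefficients $a=(a_{j,B,\sigma})$ put
\[
Z_j^\xi(a)=\sum_{B,\sigma}a_{j,B,\sigma}Z^\xi_{j,B,\sigma},\qquad
q_\xi(a)=\sum_{j\ne j'}\big\langle\Psi_jZ^\xi_j(a),\Psi_{j'}Z^\xi_{j'}(a)\big\rangle .
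\]

Replace the scalars in this Hermitian form by vectors $v_{j,B,\sigma}$, and their products by inner products. Maximize the result, to within $1/R$, over $\xi$ and over vectors with
\[
|v_{j,B,1}|^2+|v_{j,B,2}|^2\le1 .
\]
For each $\xi$ this is a semidefinite program in the Gram matrix. Let $\hat a$ be a leading eigenvector of the Gram matrix found, scaled so that $\sum|\hat a_{j,B,\sigma}|^2$ is the number of pairs $(j,B)$. With the selected $\xi$, set
\[
\hat g_j=\Phi^*Z_j^\xi(\hat a).
\]

The procedure is equivariant under the relabeling in Lemma \ref{blocks}. In the analysis we may therefore assume that this relabeling has been made. Let $a_j$ be the average of $a_{j,B,1}$ over $B$. Let $d_\xi\le1$ be the modulus of the average of $e_B^{\xi-\xi_f}$ on $B$, which is the same for all blocks.

\begin{lemma}\label{uniform}
We have
\[
\E\max_\xi\sup_{|a_{j,B,\sigma}|\le1}\Big|q_\xi(a)-h^2d_\xi^2\sum_{j\ne j'}a_j\overline{a_{j'}}\Big|\le CR^{-1/40}.
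\]
\end{lemma}

The proof is in Appendix C. The bound is uniform in $M$ because the number of coefficients is only a fraction $O(\ell^{-2})$ of the number of independent mask pixels.

\begin{proposition}\label{waves}
The masked objects are recovered up to one common phase:
\[
\E\min_\alpha\sum_j\|\hat g_j-e^{i\alpha}g_j\|^2\le CR^{-1/80}.
\]
\end{proposition}

\begin{proof}
Let $\eta$ be the sum of $R^{-1/8}$, the deviation in Lemma \ref{uniform}, and the square root of the sum in Lemma \ref{blocks}. Then $\E\eta\le CR^{-1/40}$. Since $\|\hat g_j\|\le C$, it suffices to bound the error when $\eta$ is small.

Grothendieck's inequality \cite{Pis} states that, for any complex matrix $Q$ and vectors of norm at most one,
\[
\Big|\sum Q_{st}\langle v_s,v_t\rangle\Big|\le2\sup_{|a_s|,|a'_t|\le1}\Big|\sum Q_{st}a_s\overline{a'_t}\Big| .
\]
Together with polarization, it shows that the objective equals
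\[
h^2d_\xi^2\sum_{j\ne j'}\langle v_j,v_{j'}\rangle+O(\eta),
\]
where $v_j$ is the average of $v_{j,B,1}$ over $B$.

Let $a^\circ$ be the indicator of $\sigma=1$. With the grid point nearest to $\xi_f$, it achieves $h^2L(L-1)-O(\eta)$. Hence the solution found satisfies $d_\xi\ge1-C\eta$ and $\operatorname{Re}\langle v_j,v_{j'}\rangle\ge1-C\eta$ for $j\ne j'$. With $v=v_1/|v_1|$, the average of
\[
|v_{j,B,1}-v|^2+|v_{j,B,2}|^2
\]
is then at most $C\eta$. So the Gram matrix is within relative Frobenius distance $C\sqrt\eta$ of the rank-one matrix $a^\circ a^{\circ*}$. By eigenvector perturbation, $\hat a$ is within relative distance $C\sqrt\eta$ of a unimodular multiple of $a^\circ$.

The candidates have root mean square at most $2$ on their blocks. Up to a common phase, $Z_j^\xi(\hat a)$ is therefore within $C\sqrt\eta$ of $\sum_Be_B^{\xi-\xi_f}G_j$. Since $d_\xi\ge1-C\eta$, the multiplier $\sum_Be_B^{\xi-\xi_f}$ is within $C\eta^{1/4}$ of a unimodular constant in the averaged $\ell^4$ norm. The total error is at most $C\eta^{1/4}(1+\|G_j\|_4)$. Since $\E\|G_j\|_4^4\le C$, the Cauchy--Schwarz inequality finishes the proof.
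\end{proof}

\section{Alternating object and mask updates}

In terms of $\lambda=1/\mu$, the relations $f(n)=\lambda(n+t_j)g_j(n)$ are linear. We solve them by alternating least squares, starting from
\[
f_0=\hat g_1\,\overline{\mu_0(\cdot+t_1)} .
\]
The mask update and the object update are
\begin{equation}\label{als}
\lambda_k(p)=\frac{\sum_j\overline{\hat g_j(p-t_j)}f_k(p-t_j)}{\sum_j|\hat g_j(p-t_j)|^2},\qquad
f_{k+1}(n)=\frac1L\sum_j\lambda_k(n+t_j)\hat g_j(n).
\end{equation}

When $\hat g_j=g_j$, the unknown mask cancels from the map $f_k\mapsto f_{k+1}$. The iteration then averages the calibration errors along the clusters with deterministic weights. This is why the unknown amplitudes cause no bias.

\begin{lemma}\label{separate}
Let $\alpha$ attain the minimum in Proposition \ref{waves}. For $k\ge1$,
\[
\E\|f_k-he^{i\alpha}f\|^2\le C\big(\chi+k^{-1/3}+k^2R^{-1/80}\big).
\]
\end{lemma}

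The proof is in Appendix D. We stop at $k=\lceil R^{1/200}\rceil$ and set
\[
\hat f=\frac{f_k}{\|f_k\|},\qquad
\hat\mu(p)=\frac{\sum_j\hat g_j(p-t_j)\overline{\hat f(p-t_j)}}{\sum_j|\hat f(p-t_j)|^2},
\]
with $\hat\mu$ clipped to modulus at most $K$.

\begin{proof}[Proof of Theorem \ref{upper}]
We have $\|\hat f-e^{i\alpha}f\|\le2h^{-1}\|f_k-he^{i\alpha}f\|$. At a site $p\in\bigcup_j(\Sigma+t_j)$, the vector $(f(p-t_j))_j$ has norm at least $1/K$. It follows that
\[
|\hat\mu(p)-\mu(p)|\le C\sum_j\big(|\hat f-e^{i\alpha}f|+|\hat g_j-e^{i\alpha}g_j|\big)(p-t_j).
\]
Indeed, the denominator of $\hat\mu(p)$ is bounded below when the sum on the right is at most $1/(2K)$, and the clipping gives the bound otherwise.

Proposition \ref{waves} and Lemma \ref{separate} now give $\E[e(\hat f)^2+e(\hat\mu)^2]\le C(\chi+R^{-c})$. Both estimates follow from \eqref{choice}.

For fixed $\ep>0$, $R$ is bounded. The work consists of Fourier transforms, $O(M^2)$ searches in a table of bounded size, boundedly many semidefinite programs of order $O(M^2)$, one approximate eigenvector, and boundedly many steps of \eqref{als}.
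\end{proof}

\section{Conclusion}

For i.i.d.\ masks and objects of bounded contrast, one translation of the mask replaces both the known amplitudes and the exactly known second mask of \cite{FL}. The reconstruction tolerates a noise level independent of the image size. Its accuracy as the noise vanishes is governed by the number of clusters per support pixel.

Several questions remain. We do not know the best exponent in Corollary \ref{two}, or whether the logarithm for unknown supports can be replaced by a power. The table search in Section 4 is far too expensive for practice, and a local solver polynomial in $1/\ep$ would be valuable. The correlated masks tested in \cite{FL} are not covered.

\appendix

\section{Proof of Proposition \ref{rigid}}

In this appendix $C$ and $c$ do not depend on $A$. A quantity is \emph{negligible} if it is at most $\Lambda^{C-cA}$. We choose $A$ large at the end, and then take $R$ large. Let $\cZ$ be the zero set of $\Gamma$ in $\CC^2$.

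\subsection*{Step 1: typical behavior of $\Gamma$}
Let $\rho$ be the probability measure with mass $|f(n)|^2/|\cN|$ at $n/M$. It gives mass at most $Cs^2$ to any square of side $s\ge1/M$, so thin strips have mass at most $1/2$. Every one-dimensional projection of $\rho$ therefore has mean absolute deviation at least $c$. Hence there is a constant $r_0>0$ with
\[
\rho\{\xi:2\pi y\cdot\xi\ge w_0(y)\}\ge r_0,\qquad w_0(y):=2\pi(y\cdot\xi_f+r_0|y|).
\]
For tight support, convexity of $\Omega$ also gives
\begin{equation}\label{cap}
\rho\{\xi:2\pi y\cdot\xi\ge w(y)-1\}\ge cR^{-2}\qquad(|y|\le R).
\end{equation}

We claim that the following hold with probability $1-C/R$.
\begin{itemize}
\item[(a)] $\Gamma\in\cK$.
\item[(b)] For $|z|\le R$, we have $|\Gamma|+|\nabla\Gamma|\ge R^{-C}e^{w_0}$ and $|\Gamma|+|\nabla\Gamma|\ge\Lambda^{-C}e^{w}$.
\item[(c)] The set of $z$ with $|z|\le R$, $|y|\ge r/100$ and $|\Gamma|,|\Gamma^*|\le\eta e^w$ has volume at most $\eta^3$.
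\end{itemize}
In (c), $r=\Lambda^{-C_1}$ and $\eta=\Lambda^{-C_2}$. The constant $C_1$ is large in terms of those in (b), and $C_2$ is large in terms of $C_1$.

For (a), subharmonicity bounds the sixth moment of the supremum of $|\Gamma|e^{-w}$ on any unit cube by $C$. Apply Markov's inequality and sum over the cubes.

For (b) we use the quantitative Sard theorem of Yomdin \cite{Yom}, in the form developed in \cite[\S\S4--5]{Don}. If $P$ is a polynomial on $\CC^2$ of degree $d\ge2$ and $s>0$, then the image under $P$ of $\{|z|\le1:|\nabla P|\le s\}$ is covered by $d^C$ discs of radius $d^Cs$.

Fix $z_0$ with $|z_0|\le R$. Let $v=w_0(y_0)$, or, in the tight case, alternatively $v=w(y_0)-1$. Put
\[
b_0(z)=e^{v}\int_{2\pi y_0\cdot\xi\ge v}e^{-2\pi i(z-z_0)\cdot\xi}\,d\rho(\xi).
\]
This function is obtained from $\Gamma$ by replacing $(X_n)$ with a vector of Euclidean norm at most one. Hence $\Gamma=\Gamma'+Xb_0$, where $X$ is a complex Gaussian of variance at least one, independent of $\Gamma'$.

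On $|z-z_0|\le\frac14$ we have $|b_0|\ge cR^{-2}e^v$ and $|\nabla b_0|\le C|b_0|$. Outside an event of probability $e^{-R}$, the function $F=\Gamma'/b_0$ is bounded there by $e^{CR}$. On $|z-z_0|\le\frac1{16}$ it is then within $e^{-R}$, in $C^1$, of a polynomial of degree $CR$. Condition on $\Gamma'$ and apply the Sard theorem. For $s\ge e^{-R}$, the probability that $|F+X|+|\nabla F|\le s$ somewhere on the smaller ball is at most $R^Cs^2$.

Take $s=R^{-C'}$ with $C'$ large and sum over $CR^4$ balls. This proves the first inequality of (b), and the second in the tight case. When $\Lambda=e^R$, the second follows from the first.

For (c), the circular Gaussian vector $(\Gamma(z),\Gamma(\bar z))$ has covariance determinant $V-1$, where
\[
V=\int e^{4\pi y\cdot\xi}d\rho\int e^{-4\pi y\cdot\xi}d\rho
=\iint\cosh\big(4\pi y\cdot(\xi-\xi')\big)\,d\rho\,d\rho\ge1+c|y|^2 .
\]
Also $V\ge\Lambda^{-C}e^{4w}$, by \eqref{cap} in the tight case and trivially otherwise. The expected volume in (c) is thus at most $\Lambda^Cr^{-2}\eta^4$, and Markov's inequality applies.

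The rest of the proof is deterministic. We record three consequences of (a), (b) and Cauchy's estimates, valid in $|z|\le R/2$.
\begin{itemize}
\item[(d)] Around each $p\in\cZ$ there are unitary coordinates $(\zeta_1,\zeta_2)$ in which, on the bidisc of radius $10r$,
\[
\Gamma=(\zeta_2-\tau(\zeta_1))\Gamma_1,\qquad \tau(0)=0,\quad|\tau'|\le\tfrac1{100},\quad|\Gamma_1|\ge\Lambda^{-C}e^w .
\]
\item[(e)] At distance at least $r/2$ from $\cZ$, we have $|\Gamma|\ge\Lambda^{-C}e^w$.
\item[(f)] If $F$ is holomorphic and $|F\Gamma|\le se^w$ on the closed ball of radius $r/10$ about $z$, then $|F(z)|\le\Lambda^Cs$. The same holds with $\Gamma^*$ in place of $\Gamma$.
\end{itemize}
Statement (d) is the implicit function theorem. Statements (e) and (f) need proof only where $|\Gamma(z)|e^{-w}$ is below a large negative power of $\Lambda$. There the gradient is large by (b), and the linear term of $\Gamma$ dominates on the circle of radius $r/10$ in the direction of $\overline{\nabla\Gamma}$. Rouch\'e's theorem gives (e), and the maximum principle gives (f).

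\subsection*{Step 2: the zero set is connected}
We show that, with $\varrho=c_1R$ and $c_1$ small, any two zeros $p,q$ in $|z|\le\varrho$ are joined by a path in $\cZ\cap\{|z|<R/10\}$. The argument is a local version of the classical deformation along a pencil.

Let $\lambda$ be an affine function with unit gradient that vanishes at $p$ and $q$. We may assume that $\Gamma$ does not vanish identically on the line $\lambda=0$, since otherwise the segment $[p,q]$ will do. Put
\[
\Gamma_\beta=\Gamma+\beta\lambda b,\qquad
b(z)=e^{-2\pi iz\cdot\xi_f}\prod_{i=1}^2\Big(\frac{\sin(z_i/\varrho)}{z_i/\varrho}\Big)^{k},\qquad k=\lfloor r_0\varrho\rfloor .
\]

On $|z|\le2\varrho$ we have $|b|\ge e^{-C\varrho}$ and $|\Gamma|\le e^{C\varrho}$, with $C$ independent of $c_1$. Take $|\beta_0|=e^{3C\varrho}$. By Rouch\'e's theorem, $\Gamma_{\beta_0}$ has exactly one zero on each unit disc normal to the line $\lambda=0$ and centered on $[p,q]$. These zeros form a path from $p$ to $q$.

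Near the shell $R/20\le|z|\le R/10$ we have $|b|\le(30c_1)^ke^{w_0}$. If $c_1$ is small enough, then on the shell
\begin{equation}\label{shell}
2|\beta_0|\big(|\lambda b|+|\nabla(\lambda b)|\big)\le e^{-\varrho}e^{w_0}.
\end{equation}

Only countably many $\beta$ give $\Gamma_\beta$ a singular zero in $|z|\le R/10$. Indeed, where $\lambda b\ne0$, such a $\beta$ is a critical value of the holomorphic function $-\Gamma/(\lambda b)$. At a zero where $b=0$, we have $\nabla\Gamma_\beta=\nabla\Gamma\ne0$. Each of the finitely many zeros on $\lambda=0$ excludes at most one $\beta$.

The value $\beta=0$ is not exceptional, by (b). Choose $\beta_0$ non-exceptional, and join it to $0$ by a circular arc $\beta(s)$ of length at most $2|\beta_0|$ that avoids the exceptional values. Move the path by the flow
\[
\dot z=-\dot\beta\,\lambda b\;\overline{\nabla\Gamma_\beta}\,/\,|\nabla\Gamma_\beta|^2 .
\]
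This flow preserves the equation $\Gamma_\beta=0$ and fixes $p$ and $q$. By (b) and \eqref{shell}, a trajectory travels a total distance at most $R^Ce^{-\varrho}<1$ within the shell, so it cannot cross it. By compactness, the flow exists until $\beta=0$. It then yields the required path.

\subsection*{Step 3: one of $H,H^*$ nearly vanishes on $\cZ$}
The function $F=HH^*-\Gamma\Gamma^*$ is bounded by $2(R+|z|)^2e^{2w}$. Its spectrum thus lies in $[-\frac12,\frac12]^2$, and it is strictly oversampled on $(\frac12\ZZ)^2$. It is reproduced from these samples by a kernel that is $O(\exp(-|x|^{2/3}))$. So \eqref{fit} gives $|F(x)|\le C\Lambda^{-A}$ for real $|x|\le R$.

Let $|z|\le R/8$ and $y\neq0$, and put $\hat y=y/|y|$. The function $\zeta\mapsto F(x+\zeta\hat y)e^{2iw(\hat y)\zeta}$ is at most $CR^2$ on the upper half-disc of radius $R/2$, and at most $C\Lambda^{-A}$ on its diameter. Seen from $i|y|$, the diameter has harmonic measure at least $1/2$. Hence $Fe^{-2w}$ is negligible on $|z|\le R/8$, and so is $e^{-2w}\nabla F$ on a slightly smaller ball.

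Let $p\in\cZ$ with $|p|\le R/10$, and let $\Delta_p(s)$ be the part $|\zeta_1|\le s$ of the graph in (d). On $\cZ$ we have $HH^*=F$. So one of $He^{-w}$, $H^*e^{-w}$ is negligible on half of the boundary of $\Delta_p(4r)$. Poisson's inequality for its logarithm makes it negligible on all of $\Delta_p(2r)$. Label $p$ by that function.

Suppose that two zeros $p,p'$ within $r/2$ of each other have different labels. Then both functions are negligible on $\Delta_p(r/2)$. On this disc
\[
\Gamma^*\nabla\Gamma=H\nabla H^*+H^*\nabla H-\nabla F,
\]
so (b) shows that $\Gamma^*e^{-w}$ is negligible there too.

A fixed fraction of the disc lies in $|y|\ge r/50$, because its complex tangent direction has a coordinate of modulus at least $2^{-1/2}$. The $\eta R^{-2}$-neighborhood of that part lies in the set in (c). Its volume is at least $cr^2\eta^2R^{-4}>\eta^3$, which is a contradiction.

The label is therefore locally constant. By Step 2 it is constant on $\cZ\cap\{|z|\le\varrho\}$. Exchanging $H$ and $H^*$ if necessary, assume that the label is $H$.

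\subsection*{Step 4: division}
Cover $|z|\le\varrho-1$ by balls of radius $r/20$ whose centers $z_i$ are $r/20$-separated. On the ball of radius $r/2$ about $z_i$, put $u_i=H/\Gamma$ if $\operatorname{dist}(z_i,\cZ)\ge r$. Otherwise use the coordinates (d) at a nearest zero and put
\[
u_i=\big(H(\zeta_1,\zeta_2)-H(\zeta_1,\tau(\zeta_1))\big)/\Gamma .
\]
In both cases $u_i$ is holomorphic, $|u_i|\le\Lambda^C$, and $(H-u_i\Gamma)e^{-w}$ is negligible. By (f), $u_i-u_j$ is negligible where the balls of radius $r/10$ overlap.

Glue the $u_i$ by a partition of unity subordinate to the balls of radius $r/10$, with gradients $O(1/r)$. The result $\tilde u$ has negligible $\bar\partial\tilde u$. By H\"ormander's theorem \cite{Hor}, a $\bar\partial$-closed $(0,1)$-form on a ball of radius at most $R$ has a primitive whose $L^2$ norm is at most $CR$ times its own. Subtracting such a primitive from $\tilde u$ gives a holomorphic function $u$. Each $u-u_i$ is holomorphic and negligible in $L^2$, hence pointwise on the ball of radius $r/20$. So on $|z|\le\varrho-2$,
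\[
|u|\le\Lambda^C\qquad\text{and}\qquad(H-u\Gamma)e^{-w}\text{ is negligible}.
\]

It follows that $(uu^*-1)\Gamma\Gamma^*e^{-2w}$ is negligible. Applying (f) twice shows that $uu^*-1$ is negligible on $|z|\le\varrho-3$. Thus $u$ has no zeros there, and
\[
|\operatorname{Re}\log u|\le C\log\Lambda\le CR .
\]
The interior estimates for harmonic functions give $|\nabla\log u|\le C$ and $|\nabla^2\log u|\le C/R$ on $|z|\le\varrho/2$.

Put $\theta=(\log u-(\log u)^*)/2i$. This function is real at real points, and $ue^{-i\theta}-1=(uu^*)^{1/2}-1$ is negligible. Choosing $A$ large and using Cauchy's estimate for the gradient completes the proof.\qed

\section{Proof of Lemma \ref{blocks}}

Fix $j$ and drop it from the notation. Each $G(x)$ is a sum of independent, centered, bounded terms with total variance one, and $\E|G(x)|^8\le C$. Hence
\[
\E\big\|I-|G|^2\big\|^2\le C\ep_*^{-1/2}\ep^2+C\ep_*\le C\ep_* .
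\]
Both $I$ and $|G|^2$ have degree at most $(M-1)/2$ in each variable. By Parseval's identity, the same bound holds on each half-integer translate of $\cL$. By Markov's inequality and \eqref{choice}, the expected fraction of blocks for which
\begin{equation}\label{win}
\big|I-|G|^2\big|\le\Lambda^{-2A}\quad\text{on }b+\cW
\end{equation}
fails is at most $1/R$.

Next we use Yurinskii's coupling \cite[Chapter 10]{Pol}. Let $S$ be a sum of independent centered vectors in $\mathbb R^k$ whose third absolute moments add up to $\beta$, and let $s>0$. Then $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that
\[
\mathbb P(|S-S'|>3s)\le C\beta'(1+|\log\beta'|),\qquad\beta'=\beta k/s^3 .
\]
Apply this to $(G(b+x))_{x\in\cW}$, with $k\le CR^4$, $\beta\le Ck^{3/2}/M$ and $s=\Lambda^{-2A}$. By (M), its real covariance is that of $\Gamma$ on $\cW$. So with probability at least $1-1/R$,
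\begin{equation}\label{couple}
|G(b+\cdot)-\Gamma|\le3\Lambda^{-2A}\quad\text{on }\cW .
\end{equation}

The averages of $|\Gamma|^2$ and $\overline\Gamma\nabla\Gamma$ over $D$ have means $1$ and $-2\pi i\xi_f$. Their variances are at most
\[
C\iint\prod_{i=1}^2\big(1+R^{1/3}|\xi_i-\xi_i'|\big)^{-2}\,d\rho(\xi)\,d\rho(\xi')\le CR^{-2/3}.
\]
Likewise, the average of $|\Gamma|^2$ on $B-b$ has variance at most $C\ell^{-2}$. So with probability $1-CR^{-1/6}$, both averages of $|\Gamma|^2$ lie in $[\frac12,2]$ and $|\xi(\Gamma)-\xi_f|\le CR^{-1/4}$.

Call the block good if these bounds, \eqref{win}, \eqref{couple} and the conclusion of Proposition \ref{rigid} all hold. On a good block, the table entry nearest to $\Gamma$ fits the data to within $CR^2\Lambda^{-2A}$. The chosen $H$ fits at least as well, so it satisfies \eqref{fit}.

Order $H,H^*$ so that $H$ is close to $e^{i\theta}\Gamma$. Then
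\[
\xi(H)=\xi(\Gamma)-\nabla\theta(0)/2\pi+O(R^{-2/3}).
\]
For $x\in B-b$ and every $\xi$, this gives
\[
\big|e^{-i\theta(0)}H^\xi(x)-e^{-2\pi i(\xi-\xi_f)\cdot x}G(b+x)\big|\le CR^{-1/8}\big(1+|G(b+x)|\big).
\]
In particular the candidates are not replaced by zero. The bound for the second candidate follows from $(H^*)^\xi=e^{-4\pi i\xi\cdot x}\overline{H^\xi}$.

The expected fraction of bad blocks is at most $CR^{-1/6}$. On these blocks the candidates have root mean square at most $2$. By the Cauchy--Schwarz inequality and $\E|G|^4\le C$, they contribute at most $CR^{-1/12}$.\qed

\section{Proof of Lemma \ref{uniform}}

By Lemma \ref{blocks}, replacing the candidates by their ideal values changes $q_\xi$, uniformly in $\xi$ and $a$, by a quantity of mean at most $CR^{-1/24}$. Make this replacement, and fix $\xi$ and $a$. Then $Z_j^\xi(a)=u_jG_j+v_j\overline{G_j}$, with deterministic multipliers $|u_j|,|v_j|\le1$. Its pullback $x_j=\Phi^*Z_j^\xi(a)$ is
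\[
x_j(n)=\sum_{m\in\cN}\big(U_j(n-m)g_j(m)+V_j(n+m)\overline{g_j(m)}\big).
\]
Here $U_j,V_j$ are the Fourier coefficients of $u_j,v_j$, indexed modulo $M$, and each has sum of squares at most one. In particular, $\E|x_j(n)|^4\le C$, and $\|x_j\|\le C$ always.

\subsection*{The mean}
Let $j\ne j'$ and expand
\[
\E\big[\overline{\mu_0(n+t_j)}\,\mu_0(n+t_{j'})\,x_j(n)\overline{x_{j'}(n)}\big].
\]
The sites $n+t_j$ and $n+t_{j'}$ are distinct and $\E\mu_0=0$. A term survives only if $x_j$ supplies one of these sites and $x_{j'}$ the other.

Since $\E\mu\mu_0=0$, the direct assignment gives $h^2|f(n)|^2U_j(0)\overline{U_{j'}(0)}$. The crossed assignment gives at most
\[
C|V_j(2n+t_{j'}-t_j)|\,|V_{j'}(2n+t_j-t_{j'})| .
\]
As $M$ is odd, the sum of these crossed terms over $n$ is at most $C$. Since $U_j(0)$ is the average of $u_j$,
\[
\E q_\xi(a)=h^2d_\xi^2\sum_{j\ne j'}a_j\overline{a_{j'}}+O(\ell/M).
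\]

\subsection*{Concentration}
Let $T=\ell^{1/5}$, and let $[x_j]$ be $x_j$ clipped to modulus $T$. Put $F_1=\sum_j\|x_j-[x_j]\|$, and let $F_2$ be $q_\xi(a)$ with each $x_j$ replaced by $[x_j]$. Then $\E F_1\le C/T$ and $|q_\xi(a)-F_2|\le CF_1$.

Both $F_1$ and $F_2$ are bounded functions of $N\asymp M^2$ independent pairs $(\mu,\mu_0)$. Changing a fraction $s$ of the pairs moves each $x_j$ by at most $C\sqrt s$ in norm. It therefore changes $F_1$ and $F_2$ by at most $C(\sqrt s+T^2s)$.

In a product of $N$ probability spaces, the Hamming distance to an event of probability at least $\frac12$ exceeds $sN$ with probability at most $2e^{-s^2N}$ \cite[Proposition 2.1.1]{Tal}. Take $s=T^{-4}$ and apply this to the level sets at the medians. Both functions are then within $C/T$ of their medians, and hence of their means, outside an event of probability $Ce^{-cT^{-8}M^2}$. Thus
\[
\mathbb P\big(|q_\xi(a)-\E q_\xi(a)|>C/T\big)\le C\exp(-c\,\ell^{-8/5}M^2).
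\]

The form $q_\xi$ is $C$-Lipschitz in the maximum norm of $a$. A $1/T$-net of the coefficients has at most $\exp(CM^2\ell^{-2}\log\ell)$ points, and there are fewer than $R$ values of $\xi$. A union bound completes the proof, because $1/T\le CR^{-1/40}$ and $q_\xi$ is bounded.\qed

\section{Proof of Lemma \ref{separate}}

Multiplying all the $\hat g_j$ by $e^{-i\alpha}$, we may assume that $\alpha=0$. Let $J$ send an array $F$ to the vectors $L^{-1/2}(F(p-t_j))_j$, indexed by mask sites $p$. This is an isometry for the unnormalized $\ell^2$ norms.

Let $\hat\Pi$ project, at each $p$, onto the span of $\hat\gamma(p)=(\hat g_j(p-t_j))_j$. Then \eqref{als} reads $f_{k+1}=\hat Tf_k$, where $\hat T=J^*\hat\Pi J$ is a contraction. Define $\gamma,\Pi,T$ in the same way from the true $g_j$.

Since $\gamma(p)=\mu(p)(f(p-t_j))_j$, the operator $T$ does not depend on the mask. It acts on $\ell^2(\Sigma)$, satisfies $0\le T\le1$, and has the form $T(fr)=f\,Pr$, where
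\[
Pr(n)=\frac1L\sum_i\frac{\sum_j|f(n+t_i-t_j)|^2\,r(n+t_i-t_j)}{\sum_j|f(n+t_i-t_j)|^2}.
\]
The matrix $P$ is stochastic. In particular $Tf=f$.

\subsection*{Perturbation}
Where $\gamma(p)\ne0$, the two projections differ in norm by at most $|\hat\gamma(p)-\gamma(p)|/|\gamma(p)|$. At every $p$ we have $|J(fr)(p)|\le C|\gamma(p)|\max|r|$. With $\eta^2=\sum_j\|\hat g_j-g_j\|^2$, it follows that
\[
\|(\hat T-T)(fr)\|\le C\eta\max|r| .
\]
Put $\nu(n)=(\mu\overline{\mu_0})(n+t_1)$. Then $\|f_0-f\nu\|\le C\eta$, and $\max|P^i\nu|\le K^2$ for all $i$. Telescoping $\hat T^k-T^k$ gives
\[
\|f_k-T^k(f\nu)\|\le Ck\eta .
\]

\subsection*{Averaging}
The $\nu(n)$ are independent with mean $h$, so
\[
\E\|T^k(f\nu)-hf\|^2\le C|\cN|^{-1}\operatorname{tr}T^{2k}.
\]
In the unnormalized norm, the quadratic form of $1-T$ at $fr$ is
\[
\frac1L\sum_p\min_{s\in\CC}\sum_j|f(p-t_j)|^2|r(p-t_j)-s|^2\ge c\sum_{n,n'\text{ adjacent}}|r(n)-r(n')|^2 .
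\]

The adjacency graph has degree less than $L^2$. Fix $m\ge1$. From a rooted spanning tree of each cluster, repeatedly remove a minimal branch with at least $m$ vertices. This cuts $\Sigma$ into at most $|\Sigma|(\chi+1/m)$ connected pieces, each of size at most $Cm$.

If $r$ has mean zero on every piece, the Poincar\'e inequality bounds the form below by $cm^{-2}\sum|fr|^2$. So at most $|\Sigma|(\chi+1/m)$ eigenvalues of $T$ exceed $1-cm^{-2}$. Therefore
\[
|\Sigma|^{-1}\operatorname{tr}T^{2k}\le\chi+1/m+e^{-ck/m^2}.
\]
Take $m=\lceil k^{1/3}\rceil$ and use Proposition \ref{waves}.\qed

\section{Proof of Theorem \ref{lower}}

We use Assouad's method of independent signs. Let $b_i$ be real functions on the mask sites, with disjoint supports and with $\sum_p|b_i(p)|^\kappa\le c_0$ for a small constant $c_0$. Put $\theta=\sum_is_ib_i$, where the $s_i$ are independent uniform signs.

Draw a mask $\tilde\mu$ from the given law, independently of the signs. Take as the true mask, the true object and the data
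\[
\mu=\tilde\mu e^{i\theta},\qquad f_\theta(n)=f(n)e^{-i\theta(n+t_1)},\qquad Y_j=\big|\Phi\big(\tilde\mu(\cdot+t_j)f\big)\big| .
\]
For each choice of signs, $\mu$ has the correct law. The noise level is at most
\begin{equation}\label{cost}
K\max_j\max_{n\in\Sigma}|\theta(n+t_j)-\theta(n+t_1)| .
\end{equation}

Reveal $\tilde\mu$ to the estimator. The only information about the signs is then $\theta+\psi$ modulo $2\pi$, so they remain independent under the posterior. By \eqref{hell}, the two densities $p_\pm$ of the observations relevant to $s_i$ satisfy $\int\sqrt{p_+p_-}\ge\frac12$. The mean posterior variance of $s_i$ is therefore
\[
\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac14 .
\]

Let $\theta'$ be an independent draw from the posterior. Let $\varpi$ be the probability measure with mass $|f(n)|^2/|\cN|$ at $n+t_1$. By the triangle inequality, and because $|\theta|$ and $|\theta'|$ are small, every estimator satisfies
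\begin{align}
4\,\E\,e(\hat f)^2&\ge\E\min_\alpha\|f_\theta-e^{i\alpha}f_{\theta'}\|^2\ge c\,\E\operatorname{Var}_\varpi(\theta-\theta')\nonumber\\
&\ge c\sum_i\big(1-\varpi(\operatorname{supp}b_i)\big)\int b_i^2\,d\varpi .\label{risk}
\end{align}
The expectation includes the signs, so some fixed choice of signs does at least as badly.

For the first assertion, let $\Sigma_i$ be the clusters. Take $b_i=c|\Sigma_i|^{-1/\kappa}$ on $\bigcup_j(\Sigma_i+t_j)$, and zero elsewhere. These sets are disjoint, and \eqref{cost} vanishes. At most one of them has $\varpi$-mass above $\frac12$, and for that one $\int b_i^2d\varpi\le CM^{-2}$. By Jensen's inequality, \eqref{risk} is at least
\[
c\sum_i\frac{|\Sigma_i|}{|\Sigma|}\,|\Sigma_i|^{-2/\kappa}-CM^{-2}\ge c\chi^{2/\kappa}-CM^{-2}.
\]

For the second assertion, let $L=2$, $\ep>0$ and $m=\lceil4\ep^{-\kappa/(1+\kappa)}\rceil$. The clusters are now progressions with step $t_2-t_1$. If half of $\Sigma$ lies in clusters shorter than $m$, then $\chi\ge1/(2m)$ and the first assertion suffices.

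Otherwise, disjoint segments of $m$ consecutive pixels cover at least a quarter of $\Sigma$. On each segment, translated by $t_1$, let $b_i$ be a tent function of height $cm^{-1/\kappa}$ that vanishes at both ends. For small $c$, \eqref{cost} is at most $m^{-1-1/\kappa}\le\ep$. As before, \eqref{risk} is at least
\[
cm^{-2/\kappa}-CM^{-2}\ge c\,\ep^{2/(1+\kappa)}-CM^{-2}.
\]
This proves the theorem.\qed

\end{document}
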